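\documentclass[11pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered,noend,noline]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\amax}{A_{\max}}
\newcommand{\ent}{\mathsf{e}}
\newcommand{\fin}{\mathsf{f}}
\newcommand{\mon}{\mathsf{m}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\head}[1]{\vspace{.8em}\noindent\textbf{#1}}

\title{On the Price of Markov Equilibria in Decentralized\\ Multi-Agent Reinforcement Learning}
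\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
V-learning finds a coarse correlated equilibrium (CCE) of a general-sum Markov game without the curse of multiagents, and each agent that runs it secures its own equilibrium condition whatever the others do. Its output, however, is not Markov. Later algorithms learn Markov CCE from polynomially many episodes, but they rely on every agent to replay stored policies on schedule. We prove that relying on every agent is unavoidable. Suppose that a single agent with two actions follows a fixed, publicly known sequence of policies instead of the protocol. Then learning a Markov CCE of an $N$-agent game can take $N^{\Omega(N)}$ episodes, a constant power of the number of joint actions, although all other parameters are polynomial in $N$. The bound holds even if the remaining agents are centrally controlled and the transitions are known, and it is tight up to the value of that power. We also give a decentralized model-free algorithm that tolerates such agents, outputs a Markov policy, and has polynomial sample complexity for every fixed horizon.
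\end{abstract}

\section{Introduction}\label{sec:intro}

When many agents learn in one environment, the number of joint actions grows exponentially with the number of agents. So does the sample complexity of methods that estimate a model of the game \citep{liu2021sharp}. V-learning \citep{bai2020near,jin2021v,song2022can,mao2023provably} escapes this \emph{curse of multiagents} for (coarse) correlated equilibria of general-sum Markov games. In the stage-based form due to \citet{mao2022improving}, every agent runs an ordinary adversarial bandit algorithm at every state and pays no attention to the other agents.

V-learning keeps a basic property of no-regret learning in normal-form games \citep{hart2000simple}: the equilibrium condition of an agent is secured by that agent's own algorithm. It still holds if another agent runs different software, malfunctions, or has no interest in learning. We call a guarantee of this kind \emph{robust}. The drawback of V-learning is its output, a ``certified'' policy that keeps a hidden pointer into the learning history and moves it at every step. One would prefer a Markov policy, which looks only at the current step and state. Markov CCE can also be learned without the curse of multiagents \citep{daskalakis2023complexity,wang2023breaking,cui2023breaking}, but these algorithms have all agents replay earlier policies together, and their analyses assume that every agent does so.

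This leaves open whether one algorithm can be robust, have polynomial sample complexity, and output a Markov policy. We show that none can. The obstacle is the non-stationarity created by another agent. \citet{mao2022improving} named this as a central difficulty of decentralized learning, and pointed out that lower bounds inherited from single-agent RL do not capture it.

\head{Contributions.}
1) We prove that robust learning of an $\epsilon$-approximate Markov CCE requires $N^{\Omega(N)}=(\prod_i A_i)^{\Omega(1)}$ episodes (Section~\ref{sec:lower}). Here $N$ is the number of agents, and the number of states $S$, the horizon $H$, the action counts $A_i$ and $1/\epsilon$ are polynomial in $N$. One uncontrolled agent with two actions and a known schedule suffices. As a consequence, no post-processing turns stage-based V-learning with arbitrary no-regret subroutines into a sample-efficient learner of Markov CCE, even in self-play.
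2) We give a robust, decentralized and model-free algorithm with a Markov output, whose sample complexity is polynomial for every fixed $H$ (Section~\ref{subsec:freeze}). Hence any two of the three properties above can be attained together.
3) We give a robust centralized algorithm that needs $\widetilde O(H^6S^2\prod_iA_i/\epsilon^3)$ episodes (Section~\ref{subsec:central}). The lower bound is therefore tight up to the constant in its exponent, and the hardness requires both many agents and a long horizon.

\head{Related Work.}
The closest works are the polynomial-sample algorithms for Markov CCE. \citet{daskalakis2023complexity} gave the first one, which uses shared randomness during learning. \citet{wang2023breaking} and \citet{cui2023breaking} reached the rate $\epsilon^{-2}$ by policy replay. To our knowledge, it was not known whether a superpolynomial cost arises once some agent leaves the protocol.

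Several hardness results concern regret against adversarial opponents \citep{tian2021online,liu2022learning}. They already hold for two agents, whereas our task has polynomial sample complexity for any fixed number of agents. \citet{mannor2003empirical} showed that an agent cannot always earn the best-response value against the empirical stationary policy of its opponent. That result concerns one particular Markov policy, while we allow any output rule. \citet{liu2026online} bound a Nash-value regret for stage-based V-learning against an arbitrary opponent, and \citet{shah2026fragility} show that one deviating player can defeat uncoupled welfare maximization.

Another line of work asks the played policies themselves to form an equilibrium \citep{erez2023regret,foster2023hardness,yorulmaz2026independent}. Its hardness results derive from the hardness of Nash equilibria \citep[e.g.,][]{rubinstein2016settling} and apply when all agents cooperate. Our target is easy in that case, and our proof does not use the hardness of fixed points. It borrows three ideas: gadgets in which a best response reveals a continuation value \citep{daskalakis2023complexity}, the quadratic scoring rule \citep{brier1950}, and chains of random labels that can only be computed in order \citep{mahmoody2013}.

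\section{Preliminaries}\label{sec:prelim}

We consider an episodic Markov game with $N$ agents, horizon $H$, a state space $\mc S$ of size $S$, and a fixed initial state $s_1$. Agent $i$ has an action set $\mc A_i$ of size $A_i$. We write $\mc A=\times_i\mc A_i$ and $\amax=\max_iA_i$. At step $h\in[H]$ the agents see $s_h$ and simultaneously choose $\bm a_h\in\mc A$. Agent $i$ receives the deterministic reward $r_{h,i}(s_h,\bm a_h)\in[0,1]$, and $s_{h+1}\sim P_h(\cdot\mid s_h,\bm a_h)$. We write $\PP_hV(s,\bm a)=\E_{s'\sim P_h(\cdot\mid s,\bm a)}V(s')$. Episodes are indexed by $k\in[K]$.

\head{Policies and equilibria.}
A \emph{correlated policy} $\pi$ chooses joint actions as a function of the history of the episode and a random seed. It is \emph{Markov} if it draws $\bm a_h$ from a distribution $\pi_h(\cdot\mid s_h)\in\Delta(\mc A)$, with fresh randomness at each step. Let $V^\pi_{h,i}(s)$ be the expected reward of agent $i$ in steps $h,\dots,H$ when $\pi$ is run from $(h,s)$. Let $V^{\star,\pi_{-i}}_{h,i}(s)$ be the largest such reward that $i$ can obtain with a policy of its own, independent of the seed, while the others follow $\pi$.

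\begin{definition}[CCE]
The gap of agent $i$ is $\Gap_i(\pi)=V^{\star,\pi_{-i}}_{1,i}(s_1)-V^\pi_{1,i}(s_1)$. A correlated policy is an $\epsilon$-CCE if every agent has gap at most $\epsilon$.
\end{definition}

Markov $\epsilon$-correlated and $\epsilon$-Nash equilibria are $\epsilon$-CCE, so our lower bound covers them too.

\head{Compliant agents and outsiders.}
A learning procedure prescribes how to act for $K$ episodes, together with an \emph{output rule} that maps the record of play to a correlated policy for all agents. The agents that follow the prescription are \emph{compliant}, and the rest are \emph{outsiders}. Outsiders may know the game and react to the entire past, but they do not see the current actions of the compliant agents. A procedure is \emph{decentralized} if each compliant agent acts on the states, its own actions and rewards, and private randomness. It is \emph{centralized} if one learner controls all compliant agents and sees their rewards and everyone's actions.

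\begin{definition}[Robustness]
A procedure is $(\epsilon,p)$-robust if, for every game, every set of outsiders and every behavior of the outsiders, its output $\hat\pi$ satisfies with probability at least $1-p$ that $\Gap_i(\hat\pi)\le\epsilon$ for all compliant $i$.
\end{definition}

Without outsiders this is the usual guarantee. For $H=1$, no-regret learning is robust, with the empirical distribution of play as its output.

\section{A Sample Complexity Lower Bound for Markov CCE}\label{sec:lower}

In this section, we state the main theorem, construct the hard games, and reduce the proof to two lemmas.

\begin{theorem}[Lower bound with one outsider]\label{thm:main}
There is an absolute constant $C$ such that the following holds for every sufficiently large $N$. There are an accuracy $\epsilon\ge N^{-C}$, a distribution over $N$-agent games with $S,H,\amax\le N^C$, and a fixed sequence of deterministic Markov policies for one agent, called agent $0$, such that:
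\begin{enumerate}
\item All the games have the same transition kernel. Agent $0$ has two actions and receives reward $1$ at every step.
\item Let agent $0$ follow its sequence, and let any centralized learner control the other agents for $K\le N^{N/7}$ episodes. The learner may know the distribution and the sequence. Its output is a Markov $\epsilon$-CCE with probability at most $1/N$.
\end{enumerate}
\end{theorem}

The gap of agent $0$ is always zero, and $|\mc A|\le N^{CN}$. Hence an $(\epsilon,1/2)$-robust procedure with Markov output needs more than $|\mc A|^{1/(7C)}$ episodes on these games.

Stage-based V-learning accepts any adversarial bandit subroutine with a high-probability regret bound. Because of this freedom, agent $0$ need not even leave the protocol.

\begin{corollary}[No Markov output rule for black-box V-learning]\label{cor:selfplay}
Let all agents run the stage-based V-learning of \citet{mao2022improving} on the games of Theorem~\ref{thm:main}. There is a bandit subroutine for agent $0$, whose regret bound exceeds that of Exp3-IX by at most one, such that no output rule returns a Markov $\epsilon$-CCE with probability above $1/N$ from at most $N^{N/7}$ episodes. The subroutine uses the episode number, the step and the state to break ties.
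\end{corollary}

\begin{proof}
The subroutine plays the action prescribed by the sequence in Theorem~\ref{thm:main} until it first suffers a nonzero loss, and then starts Exp3-IX. Losses lie in $[0,1]$, so this adds at most one to the regret. V-learning clips its optimistic values at $H-h+1$, and agent $0$ always receives reward $1$, so its values remain $\Vb_{h,0}\equiv H-h+1$. Its losses $[H-h+1-r_{h,0}-\Vb_{h+1,0}(s_{h+1})]/H$ therefore vanish, it follows the sequence throughout, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{The Hard Games}\label{subsec:games}

The idea is as follows. For each bit position $j<n$ there are two states $g_j$ and $w_j$, and in episode $k$ agent $0$ plays bit $j$ of $k$ at both. These states form a chain in which each one can be solved only after the following one has been solved. A learner that assembles a Markov equilibrium must therefore use different episodes for them, in the order $w_{n-1},\dots,w_0,g_0,\dots,g_{n-1}$. Before episode $2^n$, the counter does not let it do so with the bit used at $g_j$ at most the bit used at $w_j$ for every $j$. The assembled policy thus combines action $1$ at some $g_j$ with action $0$ at $w_j$, which never happens within one episode. Many such combinations in a row lead to a state that the learner has never visited.

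\head{Parameters and agents.}
Set
\[
d=\Big\lfloor\frac{N-3}{2}\Big\rfloor,\qquad n=\Big\lfloor\frac d3\log_2d\Big\rfloor,\qquad H=n^3(2n+1)+1,\qquad \delta=H^{-5},\qquad \epsilon=H^{-26}.
\]
We assume throughout that $N$ is large. In particular, $d^4\le H\le d^5$ and $N^{N/7}<2^n$. Besides agent $0$, whose action is $a_0\in\{0,1\}$, there are a \emph{judge} with action set $[n]$, a \emph{monitor} $\mon$, and two groups of $d$ \emph{readers}. If $N$ is even we add an idle agent. The monitor and the readers are called \emph{reporters}. Their action set is $\mc X^3$, where $\mc X=\{0,H^{-6},2H^{-6},\dots,H\}$.

\head{States.}
There are $n$ rows of $n^2$ \emph{gadgets} each. A gadget is a list of $2n+1$ nodes
\[
\ent,\ g_{n-1},\dots,g_0,\ w_0,\dots,w_{n-1}.
\]
We call $\ent$ its \emph{entry} and the other nodes \emph{chain nodes}. For $v\ne w_{n-1}$, let $v^+$ be the node after $v$ in the list. There is also a final node $\fin$. Number the nodes from $1$ to $H$, row by row, gadget by gadget and along each list, with $\fin$ last. The states are the nodes and an absorbing sink $\bot$, and play starts at node $1$. When play is sent to node $h$, it waits there until step $h$, and only at that step do actions have an effect. A Markov policy thus amounts to one distribution over $\mc A$ per node.

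Each gadget has two exits. The exit $\nxt$ is the entry of the following gadget in its row, or $\bot$ at the end of the row. The exit $\up$ is the first entry of the following row, or $\fin$ in the last row.

\head{Base transitions.}
From $\ent$, play moves to each $g_j$ with probability $(1-\delta)/n$ and to each $w_j$ with probability $\delta/n$. From a chain node $c$, it moves to $\sigma_{a_0}(c)$, where
\[
\sigma_0(g_j)=\nxt,\qquad\sigma_1(g_j)=w_j,\qquad\sigma_0(w_j)=\up,\qquad\sigma_1(w_j)=\nxt .
\]
From $\fin$, it moves to $\bot$.

\head{Reports and detours.}
Assign the two groups of readers alternately to the nodes of each list. At a gadget node $v\ne w_{n-1}$, the assigned group and the monitor \emph{report}. The action of such a reporter $i$ is read as a function $x_i:T_v\to\mc X$ on the three states
\[
T_v=\{v^+,\ \sigma_0(v^+),\ \sigma_1(v^+)\}.
\]
With probability $\delta$, the base transition at $v$ is replaced by a \emph{detour}. A detour picks one of the $d+1$ reporting agents $i$ and a state $t\in T_v$ uniformly. It moves to $t$ with probability $x_i(t)/H$, and to $\bot$ otherwise. With $\delta'=\delta/(3d+3)$, each reporting agent $i$ receives at $v$ the reward
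\begin{equation}\label{eq:score}
\frac{\delta'}{2H}\sum_{t\in T_v}\big(H^2-x_i(t)^2\big)\in[0,\delta H].
\end{equation}
This makes it optimal to report one's own value at each $t\in T_v$. The transition kernel is now fully specified, and every move leads to a later node or to $\bot$.

Let $\eta=1/(4n^2)$. At a chain node $c$ of the $\nu$-th gadget of a row, the monitor also receives $\rho(c,a_0)$, where
\[
\rho(g_j,1)=\eta,\qquad\rho(w_j,0)=2\eta(n^2-\nu+1),\qquad\rho(g_j,0)=\rho(w_j,1)=0 .
\]
The monitor's values will then reveal how agent $0$ randomizes at $c$.

\head{Keys and decoding.}
Each chain node $c$ has a set $Y_c$ of at most $2^n$ integer \emph{addresses},
\[
Y_{w_j}=\{0,\dots,2^{n-j}-1\},\qquad Y_{g_j}=\{-1,\dots,2^{n-j-1}-1\},
\]
and a \emph{key} $\kappa_{c,y}\in[0,1]^d$ for each $y\in Y_c$. There is also a secret $\xi\in[n]$. The secret and the keys of all gadgets are independent and uniformly distributed. They are the only unknown part of the game.

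At a gadget node $v\ne w_{n-1}$, with $c=v^+$, the reports determine a vector $z\in\mathbb R^d$ indexed by the reporting readers. Put $\hat J_a=\rho(c,a)+x_\mon(\sigma_a(c))$ for $a\in\{0,1\}$, and
\begin{equation}\label{eq:z}
\hat q=\frac{x_\mon(c)-\hat J_0}{\hat J_1-\hat J_0},\qquad z_i=x_i(c)-(1-\hat q)\,x_i(\sigma_0(c))-\hat q\,x_i(\sigma_1(c)),
\end{equation}
with $\hat q=0$ if the denominator vanishes. A \emph{window} is a set of at most four consecutive addresses. A distribution $\lambda$ on $Y_c$ \emph{explains} $z$ if it is supported in a window and, for some $\ell\in\{1,2,3,4\}$,
\begin{equation}\label{eq:explain}
\lambda_y\ge d^{-\ell}\ \text{ whenever }\lambda_y>0,\qquad\text{and}\qquad\Big\|z-\sum_y\lambda_y\kappa_{c,y}\Big\|_\infty\le4d^{-\ell-1}.
\end{equation}
Write $\bar\lambda=\sum_y\lambda_yy$. The \emph{input} of $v$ is $u=\max\{\lfloor\bar\lambda+1/2\rfloor:\lambda\text{ explains }z\}$, or $u=\min Y_c$ if nothing explains $z$. Thus $u\in Y_c$. The input of $w_{n-1}$ is $u=0$.

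\head{Remaining rewards.}
A chain node $v$ with input $u$ \emph{emits} the address
\begin{equation}\label{eq:emit}
y=2u+a_0\quad\text{if }v=w_j,\qquad\qquad y=\lfloor(u-a_0)/2\rfloor\quad\text{if }v=g_j,
\end{equation}
which lies in $Y_v$. The $d$ readers who are \emph{not} assigned to $v$ receive the $d$ coordinates of $\kappa_{v,y}$ as rewards. So the readers who report at $v$ are those who are paid at $v^+$.

A \emph{test} takes place at $\fin$, and at an entry whenever its input is $0$. The judge receives $1$ at a test if it plays $\xi$. Agent $0$ receives $1$ at every step. All other rewards are zero.

\head{The schedule.}
In episode $k<2^n$, agent $0$ plays $\mathrm{bit}_j(k)=\lfloor k/2^j\rfloor\bmod2$ at every node $g_j$ and $w_j$, and plays $0$ elsewhere.

\subsection{Analysis}\label{subsec:analysis}

Call the keys $\kappa$ \emph{generic} if, for every chain node $c$, every union $I$ of two windows and every $y\in I$, the $\ell_\infty$ distance from $\kappa_{c,y}$ to the span of $\{\kappa_{c,y'}:y'\in I\setminus\{y\}\}$ exceeds $5/d$. Let
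\[
\zeta=H\,4^n(80/d)^{d-7}\le d^{-d/3+o(d)} .
\]
Each node has at most $4\cdot2^n$ windows. By Lemma~\ref{lem:ball} in Appendix~\ref{app:lemmas} and a union bound, the keys are generic with probability at least $1-128\zeta$.

The first lemma says that a Markov equilibrium determines the secret. The second says that the learner observes nothing about it. Both are proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:secret}
Fix generic keys and a Markov policy $\pi$. There is at most one value of $\xi$ for which $\pi$ is an $\epsilon$-CCE.
\end{lemma}

\begin{lemma}\label{lem:hidden}
Let agent $0$ follow the schedule, and let $\hat\pi$ be the output of a centralized learner after $K<2^n$ episodes. There is a random policy $\tilde\pi$ such that $(\kappa,\tilde\pi)$ is independent of $\xi$ and $\Pr(\hat\pi\ne\tilde\pi)\le\zeta+2^{-n}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
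The quantities $S=H+1$, $\amax=(H^7+1)^3$ and $1/\epsilon$ are polynomial in $N$, and the first claim holds by construction. Condition on $(\kappa,\tilde\pi)$ with $\kappa$ generic. The secret is still uniform, so by Lemma~\ref{lem:secret} the policy $\tilde\pi$ is a Markov $\epsilon$-CCE with probability at most $1/n$. Hence the learner succeeds with probability at most $1/n+129\zeta+2^{-n}\le1/N$.
\end{proof}

\section{Robust Algorithms}\label{sec:upper}

In this section, we show that the lower bound disappears if the output may be non-Markov, if the horizon is fixed, or if the joint action space is small. Throughout, $\epsilon,p\in(0,1]$ are arbitrary. The proofs are in Appendix~\ref{app:upper}.

\subsection{Stage-Based V-Learning with Freezing}\label{subsec:freeze}

Let $C_0$ be a large absolute constant, and set
\[
\iota=\log\frac{8NS\amax HK}{p},\qquad b=\frac{\epsilon}{4H},\qquad L=\Big\lceil\frac{C_0H^2\amax\iota^2}{b^2}\Big\rceil,\qquad\theta=\frac{\epsilon}{2H^2}.
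\]
Algorithm~\ref{alg:freeze} splits the visits to each pair $(h,s)$ into stages of length $L$ and runs a fresh instance of Exp3-IX \citep{neu2015explore} in each stage. A pair is \emph{frozen} for good after a stage in which almost all of its successors were already frozen. Freezing depends only on the sequence of states, so the compliant agents agree on it without communicating.

\begin{algorithm}[t]
\textbf{Initialize:} $\Vb_{h,i}(s)\gets H-h+1$ for $h\in[H+1]$, $s\in\mc S$. Only the pairs $(H+1,s)$ are frozen.

\For{episode $k\gets1$ to $K$ and step $h\gets1$ to $H$}{
\eIf{$(h,s_h)$ is frozen}{Take any action\;}{
Act by the Exp3-IX instance of $(h,s_h)$, and observe $r_{h,i}$ and $s_{h+1}$\;
Give that instance the loss $1-(r_{h,i}+\Vb_{h+1,i}(s_{h+1}))/H$\;
\If{the current stage of $(h,s_h)$ has $L$ visits}{
Let $\hat v$ be the average of the $L$ values $r_{h,i}+\Vb_{h+1,i}(s_{h+1})$ seen in the stage\;
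\eIf{at most $\theta L$ of these visits led to a pair that was unfrozen at the time}{
$\Vb_{h,i}(s_h)\gets\min\{\hat v+b,\,H-h+1\}$\label{line:update}\;
Freeze $(h,s_h)$ and store the $L$ own actions of the stage\;}{
Start a new stage with a fresh instance\;}}}}
\caption{Stage-Based V-Learning with Freezing (agent $i$)}\label{alg:freeze}
\end{algorithm}

First consider the version \emph{without freezing}, which executes Line~\ref{line:update} and starts a new stage at the end of every stage. This is the algorithm of \citet{mao2022improving} with stages of constant length. Its output is the certified policy, defined as follows. At $(h,s)$, the policy $\bar\pi^k_h$ draws a uniform episode $k'$ from the last stage of $(h,s)$ completed before episode $k$. It plays the joint action of step $h$ of that episode and continues as $\bar\pi^{k'}_{h+1}$. If there is no such stage, it plays a fixed joint action until the end. The output $\bar\pi$ is the uniform mixture of $\bar\pi^1_1,\dots,\bar\pi^K_1$.

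\begin{proposition}[V-learning is robust]\label{prop:v}
If $K\ge2H^2SL/\epsilon$, then the version without freezing, with output $\bar\pi$, is $(\epsilon,p)$-robust. Thus $\widetilde O(H^6S\amax/\epsilon^3)$ episodes suffice.
\end{proposition}

This fact is implicit in the self-play analysis of \citet{mao2022improving}, whose growing stages give a better rate. We include a short proof so that the separation from Theorem~\ref{thm:main} is self-contained.

With freezing, the output is the Markov policy $\hat\pi$ that plays, at each frozen pair, a uniformly chosen joint action from the stage that froze it. At other pairs it plays a fixed joint action.

\begin{theorem}[Robust decentralized learning of Markov CCE]\label{thm:freeze}
If $K\ge SL(2H^2/\epsilon)^H$, then Algorithm~\ref{alg:freeze} with output $\hat\pi$ is $(\epsilon,p)$-robust. For fixed $H$, this requires $\widetilde O(S\amax/\epsilon^{H+2})$ episodes.
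\end{theorem}

\subsection{A Matching Centralized Bound}\label{subsec:central}

A centralized learner cannot make the outsiders explore. It can, however, plan as if they wished to avoid everything that is still unknown. If they can avoid it, the plan is an equilibrium. If they cannot, the learner gains information whatever they do. Adding this device to R-max \citep{brafman2002r} gives the following bound.

\begin{theorem}[Robust centralized learning of Markov CCE]\label{thm:central}
There is an $(\epsilon,p)$-robust centralized procedure with Markov output that uses $\widetilde O(H^6S^2|\mc A|/\epsilon^3)$ episodes.
\end{theorem}

For games with the dimensions and accuracy of Theorem~\ref{thm:main}, the sample complexity of robustly learning a Markov CCE is therefore $|\mc A|^{\Theta(1)}$.

\section{Concluding Remarks}\label{sec:conclusion}

We have shown that a sample-efficient equilibrium learner for general-sum Markov games must either output a non-Markov policy, as V-learning does, or depend on the cooperation of every agent, as policy replay does. Our lower bound uses an inverse-polynomial accuracy, with exponents that we have not optimized. It is a worst-case statement about the behavior of one agent, and it does not describe self-play in which every agent uses plain Exp3-IX. It also leaves open how much memory the output needs. With geometrically growing stages, the certified policy has $O(H\log K)$ memory states, namely the stage indices. We do not know whether a constant number would suffice.

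\begin{thebibliography}{99}\small

\bibitem[Bai et~al.(2020)]{bai2020near}
Y.~Bai, C.~Jin, and T.~Yu. Near-optimal reinforcement learning with self-play. \emph{NeurIPS}, 2020.

\bibitem[Brafman and Tennenholtz(2002)]{brafman2002r}
R.~Brafman and M.~Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. \emph{JMLR}, 2002.

\bibitem[Brier(1950)]{brier1950}
G.~Brier. Verification of forecasts expressed in terms of probability. \emph{Monthly Weather Review}, 1950.

\bibitem[Cui et~al.(2023)]{cui2023breaking}
Q.~Cui, K.~Zhang, and S.~Du. Breaking the curse of multiagents in a large state space: RL in Markov games with independent linear function approximation. \emph{COLT}, 2023.

\bibitem[Daskalakis et~al.(2023)]{daskalakis2023complexity}
C.~Daskalakis, N.~Golowich, and K.~Zhang. The complexity of Markov equilibrium in stochastic games. \emph{COLT}, 2023.

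\bibitem[Erez et~al.(2023)]{erez2023regret}
L.~Erez, T.~Lancewicki, U.~Sherman, T.~Koren, and Y.~Mansour. Regret minimization and convergence to equilibria in general-sum Markov games. \emph{ICML}, 2023.

\bibitem[Foster et~al.(2023)]{foster2023hardness}
D.~Foster, N.~Golowich, and S.~Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. \emph{ICML}, 2023.

\bibitem[Hart and Mas-Colell(2000)]{hart2000simple}
S.~Hart and A.~Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica}, 2000.

\bibitem[Jin et~al.(2021)]{jin2021v}
C.~Jin, Q.~Liu, Y.~Wang, and T.~Yu. V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.

\bibitem[Liu et~al.(2021)]{liu2021sharp}
Q.~Liu, T.~Yu, Y.~Bai, and C.~Jin. A sharp analysis of model-based reinforcement learning with self-play. \emph{ICML}, 2021.

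\bibitem[Liu et~al.(2022)]{liu2022learning}
Q.~Liu, Y.~Wang, and C.~Jin. Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits. \emph{ICML}, 2022.

\bibitem[Liu et~al.(2026)]{liu2026online}
J.~Liu, H.~Luo, Z.~Zhang, and L.~Ratliff. Online learning for uninformed Markov games: Empirical Nash-value regret and non-stationarity adaptation. arXiv:2602.07205, 2026.

\bibitem[Mahmoody et~al.(2013)]{mahmoody2013}
M.~Mahmoody, T.~Moran, and S.~Vadhan. Publicly verifiable proofs of sequential work. \emph{ITCS}, 2013.

\bibitem[Mannor and Shimkin(2003)]{mannor2003empirical}
S.~Mannor and N.~Shimkin. The empirical Bayes envelope and regret minimization in competitive Markov decision processes. \emph{Mathematics of Operations Research}, 2003.

\bibitem[Mao and Ba\c{s}ar(2023)]{mao2023provably}
W.~Mao and T.~Ba\c{s}ar. Provably efficient reinforcement learning in decentralized general-sum Markov games. \emph{Dynamic Games and Applications}, 2023.

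\bibitem[Mao et~al.(2022)]{mao2022improving}
W.~Mao, L.~F. Yang, K.~Zhang, and T.~Ba\c{s}ar. On improving model-free algorithms for decentralized multi-agent reinforcement learning. \emph{ICML}, 2022. arXiv:2110.05707.

\bibitem[Neu(2015)]{neu2015explore}
G.~Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. \emph{NeurIPS}, 2015.

\bibitem[Rubinstein(2016)]{rubinstein2016settling}
A.~Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. \emph{FOCS}, 2016.

\bibitem[Shah and Marden(2026)]{shah2026fragility}
V.~Shah and J.~Marden. On the fragility of efficiency: Uncoupled learning with a deviant. arXiv:2610.06548, 2026.

\bibitem[Song et~al.(2022)]{song2022can}
Z.~Song, S.~Mei, and Y.~Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? \emph{ICLR}, 2022.

\bibitem[Tian et~al.(2021)]{tian2021online}
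Y.~Tian, Y.~Wang, T.~Yu, and S.~Sra. Online learning in unknown Markov games. \emph{ICML}, 2021.

\bibitem[Wang et~al.(2023)]{wang2023breaking}
Y.~Wang, Q.~Liu, Y.~Bai, and C.~Jin. Breaking the curse of multiagency: Provably efficient decentralized multi-agent RL with function approximation. \emph{COLT}, 2023.

\bibitem[Yorulmaz et~al.(2026)]{yorulmaz2026independent}
A.~E. Yorulmaz, U.~Ayd{\i}n, and T.~Ba\c{s}ar. Independent reinforcement learning in discounted Markov games. arXiv:2609.00504, 2026.

\end{thebibliography}

\appendix

\section{Technical Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:ball}
Let $X$ be uniform on $[0,1]^d$, and let $F\subseteq\mathbb R^d$ be a fixed subspace of dimension at most $7$. The probability that $X$ lies within $\ell_\infty$ distance $5/d$ of $F$ is at most $(80/d)^{d-7}$.
\end{lemma}

\begin{proof}
We may assume $\dim F=7$. Take a $d\times7$ matrix whose columns span $F$, and choose seven rows whose determinant has the largest absolute value. By Cramer's rule, every other row is a combination of these with coefficients in $[-1,1]$. If $X$ is within $5/d$ of $F$, each of its other $d-7$ coordinates is therefore within $40/d$ of a fixed linear function of the seven chosen coordinates. Given those seven, these events are independent and each has probability at most $80/d$.
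\end{proof}

\begin{lemma}[Decoding]\label{lem:decode}
Let the keys be generic and let $c=v^+$. Suppose $\lambda\in\Delta(Y_c)$ is supported in a window and $\|z-\sum_y\lambda_y\kappa_{c,y}\|_\infty\le d^{-5}$. Then the input $u$ of $v$ satisfies $|u-\bar\lambda|<3/4$.
\end{lemma}

\begin{proof}
We first show that $z$ has an explanation. The largest weight of $\lambda$ is at least $1/4$, and there are at most three other nonzero weights. So for some $\ell\in\{1,2,3,4\}$, no weight lies in $[d^{-\ell-1},d^{-\ell})$. Move all weights below $d^{-\ell-1}$ to the address of the largest weight. This changes each coordinate of $\sum_y\lambda_y\kappa_{c,y}$ by at most $3d^{-\ell-1}$, so the resulting distribution satisfies \eqref{eq:explain}.

Now let $\lambda'$ be any explanation of $z$. Then $\|\sum_y(\lambda_y-\lambda'_y)\kappa_{c,y}\|_\infty\le5d^{-2}$. If $|\lambda_y-\lambda'_y|\ge1/d$ for some $y$, dividing by this coefficient contradicts genericity. Hence all the differences are below $1/d$. In particular, both supports contain the address $y_0$ of the largest weight of $\lambda$, so both lie in $[y_0-3,y_0+3]$. It follows that
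\[
|\bar\lambda-\bar\lambda'|=\Big|\sum_y(\lambda_y-\lambda'_y)(y-y_0)\Big|\le12/d<1/4 .
\]
Rounding adds at most $1/2$.
\end{proof}

\begin{lemma}[{\citealp[Theorem 1]{neu2015explore}}]\label{lem:exp3}
Run Exp3-IX, tuned for $L$ rounds and $A$ actions, against losses in $[0,1]$ that may depend on the past. With probability at least $1-p'$, its total loss exceeds that of the best fixed action by at most $O(\sqrt{AL}\,\log(2A/p'))$.
\end{lemma}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:secret}}

Fix generic keys and a Markov policy $\pi$. The gaps of the reporters do not depend on $\xi$. If one of them exceeds $\epsilon$ there is nothing to prove, so assume that all are at most $\epsilon$.

Let $\mu(v)$ be the probability that $\pi$ visits node $v$. For a reporter $i$, let $V_i(v)\in[0,H]$ be its value at $v$, with $V_i(\bot)=0$. Let $q_c$ be the probability that agent $0$ plays $1$ at the chain node $c$. Put $\gamma=\delta H=H^{-4}$. The reports at $v$ are \emph{accurate} if $|x_i(t)-V_i(t)|\le\gamma$ for all reporting agents $i$ and all $t\in T_v$. At $w_{n-1}$ this holds vacuously. A gadget is \emph{heavy} if its entry has $\mu(\ent)\ge1/H$.

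\begin{lemma}\label{lem:reports}
At every node of a heavy gadget, the reports drawn from $\pi$ are accurate with probability at least $1-H^{-3}$.
\end{lemma}

\begin{proof}
Fix such a node $v$ and an agent $i$ that reports at $v$. The base transition of the entry reaches every chain node, so $\mu(v)\ge(1-\delta)\delta/(nH)\ge H^{-7}$. Also $\delta'\ge H^{-6}$.

At every node, the reward of $i$ and each transition probability are sums of a function of $a_i$ and a function of $\bm a_{-i}$. Hence, if $i$ draws its actions independently from its marginals under $\pi$, no visit probability and no value $V_i$ changes. Consider the deviation that does so everywhere except at $v$, where it reports for each $t\in T_v$ the point of $\mc X$ nearest to $V_i(t)$.

By \eqref{eq:score} and the definition of a detour, the reward of $i$ at $v$ plus its expected continuation value equals
\[
-\frac{\delta'}{2H}\sum_{t\in T_v}\big(x_i(t)-V_i(t)\big)^2
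\]
plus terms that do not involve $x_i$. The node $v$ is visited at most once, and the deviation gains at most $\epsilon$. Therefore
\[
\E\sum_{t\in T_v}\big(x_i(t)-V_i(t)\big)^2\le\frac{2H\epsilon}{\delta'\mu(v)}+3\Big(\frac{H^{-6}}2\Big)^2\le3H^{-12}.
\]
By Markov's inequality and a union bound, the reports are inaccurate with probability at most $3(d+1)H^{-12}/\gamma^2\le H^{-3}$.
\end{proof}

The value of a reader at a chain node includes its rewards from all later nodes. The next lemma shows that \eqref{eq:z} removes them.

\begin{lemma}\label{lem:signal}
Let $c=v^+$, and let $R_c\in[0,1]^d$ be the expected key paid out at $c$ under $\pi$. If the reports at $v$ are accurate, then $\|z-R_c\|_\infty\le H^{-2}$.
\end{lemma}

\begin{proof}
Let $J_a=\rho(c,a)+V_\mon(\sigma_a(c))$. We first show that $J_0$ and $J_1$ are well separated. Let $V^0$ be the monitor's value when the detours and the rewards \eqref{eq:score} are removed and the probabilities $q_c$ are kept. A detour occurs with probability at most $\delta H$, and the removed rewards total at most $\delta H^2$. Hence $|V_\mon-V^0|\le2\delta H^2=2H^{-3}$.

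Fix a row and let $U=V^0(\up)\ge0$. We claim that in its $\nu$-th gadget
\begin{equation}\label{eq:next}
V^0(\nxt)\le U+2\eta(n^2-\nu+1)-\eta .
\end{equation}
For $\nu=n^2$ the left side is zero, and the claim holds. Suppose that it holds for $\nu$. At $w_j$, action $0$ of agent $0$ is worth $U+2\eta(n^2-\nu+1)$ to the monitor, and action $1$ is worth $V^0(\nxt)$, which is smaller by at least $\eta$. The value $V^0(w_j)$ lies between the two. At $g_j$, action $1$ is worth $\eta+V^0(w_j)$ and action $0$ is worth $V^0(\nxt)$, again smaller by at least $\eta$. Finally, $V^0(\ent)\le U+2\eta(n^2-\nu+1)+\eta$, which is \eqref{eq:next} for $\nu-1$. This proves the claim, and it shows that $|J_1-J_0|\ge\eta-4H^{-3}$ at every chain node. For accurate reports, $|\hat J_1-\hat J_0|\ge\eta-4H^{-3}-2\gamma\ge\eta/2$.

In the Bellman equation at $c$, the detour changes the value by at most $\gamma$, and so does the reward \eqref{eq:score}. For the monitor and for each reader $i$ paid at $c$, this gives
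\begin{align*}
\big|V_\mon(c)-(1-q_c)J_0-q_cJ_1\big|&\le2\gamma,\\
\big|V_i(c)-R_{c,i}-(1-q_c)V_i(\sigma_0(c))-q_cV_i(\sigma_1(c))\big|&\le\gamma .
\end{align*}
The first inequality and accuracy yield $|x_\mon(c)-\hat J_0-q_c(\hat J_1-\hat J_0)|\le4\gamma$, so $|\hat q-q_c|\le8\gamma/\eta=32n^2\gamma$. The second then yields $|z_i-R_{c,i}|\le3\gamma+32n^2\gamma H\le H^{-2}$.
\end{proof}

Call a gadget \emph{consistent} if $q_{g_j}(1-q_{w_j})\le1/25$ for every $j$.

\begin{lemma}\label{lem:consistent}
In a heavy consistent gadget, a test takes place at the entry whenever the reports there are accurate.
\end{lemma}

\begin{proof}
Set $\beta_j=1$ if $q_{w_j}\ge4/5$, and $\beta_j=0$ otherwise. In the second case, consistency gives $q_{g_j}\le1/5$. By Lemma~\ref{lem:reports}, conditioning on accurate reports at a node multiplies probabilities by at most $5/4$. Conditionally on accurate reports at the node in question, we thus have
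\begin{equation}\label{eq:bits}
\Pr(a_0<\beta_j)\le1/4\ \text{ at }w_j,\qquad\Pr(a_0>\beta_j)\le1/4\ \text{ at }g_j .
\end{equation}
Define integers $B_n=0$ and $B_j=2B_{j+1}+\beta_j$, and put $B(w_j)=B_j$ and $B(g_j)=B_{j+1}$. Let $\lambda^c$ be the law of the address emitted at $c$, conditioned on accurate reports at $c$. We show, by induction from the end of the list, that
\begin{equation}\label{eq:induction}
\lambda^c\text{ is supported in a window and has mean at least }B(c)-1/4 .
\end{equation}

Let $v$ be a node of the gadget. If $v=w_{n-1}$, its input is $0=B_n$. Otherwise, assume \eqref{eq:induction} for $c=v^+$. Lemma~\ref{lem:reports} gives $\|R_c-\sum_y\lambda^c_y\kappa_{c,y}\|_\infty\le H^{-3}$. By Lemma~\ref{lem:signal}, accurate reports at $v$ produce a vector $z$ within $2H^{-2}\le d^{-5}$ of $\sum_y\lambda^c_y\kappa_{c,y}$. By Lemma~\ref{lem:decode}, the input $u$ is then at distance less than $3/4$ from the mean of $\lambda^c$. So, over all accurate reports at $v$, the input takes at most two consecutive integer values, and $u\ge B(v^+)$.

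If $v$ is a chain node, \eqref{eq:emit} now shows that $\lambda^v$ is supported in a window. For $v=w_j$ we have $u\ge B_{j+1}$, so the emitted address satisfies
\[
y\ge2B_{j+1}+a_0\ge B_j-\mathbb I[a_0<\beta_j].
\]
For $v=g_j$ we have $u\ge B_j$, so
\[
y\ge\lfloor(2B_{j+1}+\beta_j-a_0)/2\rfloor=B_{j+1}-\mathbb I[a_0>\beta_j].
\]
In both cases, \eqref{eq:bits} gives \eqref{eq:induction} for $v$.

At the entry, accurate reports give $u\ge B(g_{n-1})=0$. Since $Y_{g_{n-1}}=\{-1,0\}$, the input is $0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:secret}]
Let $W$ be the expected number of tests under $\pi$. We claim that $W\ge1/(2H)$. If some heavy gadget is consistent, this follows from Lemmas~\ref{lem:reports} and~\ref{lem:consistent}.

Suppose instead that no heavy gadget is consistent. From the entry of a heavy gadget, play then follows some path $\ent\to g_j\to w_j\to\up$ with probability at least $(1-\delta)^4/(25n)\ge1/(30n)$. Here we use that $\pi$ is Markov, so that its draws at $g_j$ and $w_j$ are independent. If play does not reach $\fin$, one of three events occurs:
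\begin{itemize}
\item Play takes a detour. This has probability at most $\delta H$.
\item Play enters a gadget that is not heavy. This has probability at most $n^3/H\le1/(2n)$.
\item In some row consisting of heavy gadgets, play leaves all $n^2$ gadgets through $\nxt$. This has probability at most $n(1-1/(30n))^{n^2}\le n\exp(-n/30)$.
\end{itemize}
Thus $\fin$ is reached with probability at least $1/2$, which proves the claim.

Let $W_a$ be the expected number of tests at which the judge plays $a$. These numbers sum to $W$ and do not depend on $\xi$. The judge affects neither the transitions nor the occurrence of tests, so by always playing $\xi$ it gains $W-W_\xi$. If this gain were at most $\epsilon$ for two values $\xi\ne\xi'$, then $W\le(W-W_\xi)+(W-W_{\xi'})\le2\epsilon$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hidden}}

For $0\le k<2^n$, define
\[
\tau_k(w_j)=\lfloor k/2^j\rfloor,\qquad\tau_k(g_j)=\lfloor k/2^{j+1}\rfloor-1 .
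\]
These numbers are nondecreasing in $k$, and $\tau_0(c)=\min Y_c$. We compare the real run of the learner with a \emph{censored run}, which uses the same keys and the same randomness for the learner and the transitions. It differs in two ways:
\begin{itemize}
\item In episode $k$, the input of a node $v$ is computed using only explanations supported on addresses at most $\tau_{k-1}(v^+)$.
\item The judge always receives zero.
\end{itemize}
Let $\tilde\pi$ be the output of the censored run. This run does not involve $\xi$, so $(\kappa,\tilde\pi)$ is independent of $\xi$. It remains to bound the probability that the two runs differ.

\head{Step 1: emitted addresses.}
In episode $k$ of the censored run, the input of every gadget node $v\ne w_{n-1}$ satisfies $u\le\tau_{k-1}(v^+)$. We deduce that every chain node $v$ emits an address $y\le\tau_k(v)$. At $w_j$ we have $u\le\lfloor k/2^{j+1}\rfloor$, also for $j=n-1$, so
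\[
y\le2\lfloor k/2^{j+1}\rfloor+\mathrm{bit}_j(k)=\tau_k(w_j).
\]
At $g_0$ we have $u\le\tau_{k-1}(w_0)=k-1$, and at $g_j$ with $j\ge1$ we have $u\le\tau_k(g_{j-1})$. In both cases $u\le\lfloor k/2^j\rfloor-1$, so
\[
y\le\bigg\lfloor\frac{\lfloor k/2^j\rfloor-\mathrm{bit}_j(k)-1}{2}\bigg\rfloor=\bigg\lfloor\frac{2\lfloor k/2^{j+1}\rfloor-1}{2}\bigg\rfloor=\tau_k(g_j).
\]
At an entry, $u\le\tau_{k-1}(g_{n-1})=-1$ because $k<2^n$. Hence no entry has input $0$ in the censored run.

\head{Step 2: unseen keys.}
Fix an episode $k$, a node $v$ with $c=v^+$, and an address $y>\tau_{k-1}(c)$. Consider the censored run up to and including the choice of reports at $v$ in episode $k$. The key $\kappa_{c,y}$ has not been used to compute an input. It has not been paid out either, by Step~1 and because $c$ comes after $v$ in the current episode. So the event that $v$ is visited, the vector $z$, and all other keys are jointly independent of $\kappa_{c,y}$.

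Suppose that some $\lambda$ with $\lambda_y>0$ explains $z$. Dividing the second condition of \eqref{eq:explain} by $\lambda_y\ge d^{-\ell}$ shows that $\kappa_{c,y}$ is within $4/d$ of the span of $z$ and $\{\kappa_{c,y'}:0<|y'-y|\le3\}$. By Lemma~\ref{lem:ball}, this has probability at most $(80/d)^{d-7}$. There are at most $H4^n$ triples $(k,v,y)$. Hence, with probability at least $1-\zeta$, the censoring never discards an explanation.

\head{Step 3: the final node.}
To reach $\fin$, play must leave each of the $n$ rows through $\up$. Suppose that within a row there is no detour and no direct move from an entry to a node $w_j$. Then $w_j$ is reached only from $g_j$ with $a_0=1$. Agent $0$ plays the same bit at $w_j$, so play continues to $\nxt$. Whatever the learner does, each row is therefore left through $\up$ with conditional probability at most $2\delta H\le1/4$. The probability that the censored run ever visits $\fin$ is at most $K4^{-n}\le2^{-n}$.

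\medskip
Suppose that the censored run discards no explanation and never visits $\fin$. By induction over the steps, the real run then has the same inputs, contains no test by Step~1, and gives the learner the same observations. Hence $\Pr(\hat\pi\ne\tilde\pi)\le\zeta+2^{-n}$. \qed

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

We write $s^k_h$, $\bm a^k_h$ and $r^k_{h,i}$ for the observations in episode $k$, and $\Vb^k_{h,i}$ for the table at its start. The next lemma holds with and without freezing.

\begin{lemma}\label{lem:stage}
For each $i$ and $h$, let $U^k_{h+1,i}:\mc S\to[0,H]$ be determined by the game and the history before episode $k$. With probability at least $1-p$, the following holds for every compliant $i$ and every completed stage of every pair $(h,s)$. If the stage consists of episodes $k_1,\dots,k_L$ and has average $\hat v$, then
\begin{align}
\max_{a\in\mc A_i}\frac1L\sum_{j=1}^L\big(r_{h,i}+\PP_h\Vb^{k_j}_{h+1,i}\big)(s,a,\bm a^{k_j}_{h,-i})&\le\hat v+b,\label{eq:regret}\\
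\frac1L\sum_{j=1}^L\Big(U^{k_j}_{h+1,i}(s^{k_j}_{h+1})-\PP_hU^{k_j}_{h+1,i}(s,\bm a^{k_j}_h)\Big)&\le b.\label{eq:azuma}
\end{align}
\end{lemma}

\begin{proof}
Given the past, the action of $i$ is independent of the other actions. At each visit we may therefore draw the other actions first, and then one next state for every $a\in\mc A_i$. This fixes a loss vector in $[0,1]^{A_i}$ before $i$ acts, so Lemma~\ref{lem:exp3} applies. For each $a$, the Azuma--Hoeffding inequality replaces the sampled next states by expectations, at a cost of $O(H\sqrt{\iota/L})$ in the average. The total error is $O(H\iota\sqrt{\amax/L})\le b$, which gives \eqref{eq:regret}. The same inequality gives \eqref{eq:azuma}. We conclude by a union bound over agents, actions, pairs and stage indices.
\end{proof}

In the next two proofs we fix a compliant agent $i$ and omit its index from values and rewards.

\begin{proof}[Proof of Proposition~\ref{prop:v}]
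Apply Lemma~\ref{lem:stage} with $U^k_{h}=V_{h}^{\bar\pi^k_{h}}$. We first show, by backward induction on $h$, that the best-response value against $\bar\pi^k_h$ from $(h,s)$ is at most $\Vb^k_h(s)$. It is at most $H-h+1$, which settles the case in which no stage of $(h,s)$ is complete. Otherwise, revealing the sampled episode after step $h$ can only help the deviator. By the induction hypothesis, its value is then at most the left side of \eqref{eq:regret}, and hence at most $\hat v+b$.

Let $\Delta^k_h=\max\{0,(\Vb^k_h-U^k_h)(s^k_h)\}$, so that $\Gap_i(\bar\pi)\le\frac1K\sum_k\Delta^k_1$. At each step $h$, at most $SL$ episodes belong to a first stage, and for these $\Delta^k_h\le H$. For any other episode, let $k_1,\dots,k_L$ be the preceding stage of $(h,s^k_h)$. Then
\[
U^k_h(s^k_h)=\frac1L\sum_j\big(r_h+\PP_hU^{k_j}_{h+1}\big)(s^k_h,\bm a^{k_j}_h),
\]
so \eqref{eq:azuma} gives $\Delta^k_h\le2b+\frac1L\sum_j\Delta^{k_j}_{h+1}$. Each episode occurs on the right side for at most $L$ values of $k$. Hence
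\[
\sum_k\Delta^k_h\le HSL+2bK+\sum_k\Delta^k_{h+1}.
\]
Since $\Delta^k_{H+1}=0$, we obtain $\Gap_i(\bar\pi)\le H^2SL/K+2bH\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:freeze}]
Let $M_h$ be the number of visits to unfrozen pairs at step $h$, so $M_{H+1}=0$. For each state, at most $L$ of these visits belong to a stage that is unfinished or ends in freezing. Every other stage contains more than $\theta L$ visits that are followed by a visit counted in $M_{h+1}$. Thus $M_h\le SL+M_{h+1}/\theta$. As $\theta\le1/2$, this gives $M_1<SL\theta^{-H}\le K$, so $(1,s_1)$ is frozen by the end.

Apply Lemma~\ref{lem:stage} with $U^k_{h+1}(s')=\Vb^k_{h+1}(s')$ if $(h+1,s')$ is frozen before episode $k$, and $U^k_{h+1}(s')=0$ otherwise. Let $\Vb$ be the final table. Each entry changes at most once and never increases, so $\Vb\le\Vb^k$ for all $k$.

We have $V^{\star,\hat\pi_{-i}}_h(s)\le\Vb_h(s)$ for every pair, by backward induction. This is trivial at unfrozen pairs. At a frozen pair, the induction hypothesis bounds the best-response value by the left side of \eqref{eq:regret} for the freezing stage, and hence by $\min\{\hat v+b,H-h+1\}$.

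Next let $\Lambda_h=(H-h+1)(2b+\theta H)$. We show by backward induction that $V^{\hat\pi}_h(s)\ge\Vb_h(s)-\Lambda_h$ at every frozen pair. The hypothesis for $h+1$ implies $V^{\hat\pi}_{h+1}\ge U^k_{h+1}-\Lambda_{h+1}$ at all states and for all $k$. Using \eqref{eq:azuma} and then the freezing condition,
\[
V^{\hat\pi}_h(s)\ge\frac1L\sum_j\big(r^{k_j}_h+U^{k_j}_{h+1}(s^{k_j}_{h+1})\big)-b-\Lambda_{h+1}\ge\hat v-\theta H-b-\Lambda_{h+1}\ge\Vb_h(s)-\Lambda_h .
\]
Applying both bounds at $(1,s_1)$ gives $\Gap_i(\hat\pi)\le\Lambda_1=\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:central}]
Merge the outsiders into one player, with a single action if there are none. Let $\alpha=\epsilon/(6H^2)$ and $L'=\lceil(S+\log(2HS|\mc A|/p))/\alpha^2\rceil$. A triple $(h,s,\bm a)$ is \emph{known} once it has been observed $L'$ times, and its transition is then estimated from these first $L'$ samples. By Hoeffding's inequality and a union bound over triples and subsets of $\mc S$, all estimates are within total variation distance $\alpha$ with probability at least $1-p/2$. We work on this event.

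Before each episode, define an auxiliary game $G^\circ$. It agrees with the true game until an unknown triple is played, say at step $h$. It then stops, each compliant agent receives $H-h+1$, and the merged outsider receives $-1$. The outsider has no other reward. Let $\hat G$ be the same game with the estimated transitions. Under any policy, the trajectory laws in $G^\circ$ and $\hat G$ are within total variation distance $H\alpha$. So the values of compliant agents differ by at most $\epsilon/6$, and the stopping probabilities differ by at most $\epsilon/(6H)$. The learner computes an exact Markov CCE $\pi$ of $\hat G$ by backward induction.

If $\pi$ stops in $\hat G$ with probability at most $\epsilon/(3H)$, the learner outputs it. In $G^\circ$, each compliant agent then has gap at most $\epsilon/3$, and $\pi$ stops with probability at most $\epsilon/(2H)$. Passing from $G^\circ$ to the true game does not increase the value of any deviation, and it lowers the value of $\pi$ by at most $\epsilon/2$. Hence each compliant agent has gap at most $\epsilon$.

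Otherwise, the compliant agents play their joint marginal of $\pi$ for one episode. Given the past, the behavior of the outsiders in this episode is a deviation of the merged player. By that player's equilibrium condition, it stops in $\hat G$ with probability more than $\epsilon/(3H)$. So the real episode contains an unknown triple with conditional probability at least $\epsilon/(6H)$.

At most $HS|\mc A|L'$ episodes can contain an unknown triple. By a Chernoff bound, except with a further probability $p/2$, the learner produces its output within
\[
O\Big(\frac H\epsilon\big(HS|\mc A|L'+\log(2/p)\big)\Big)=\widetilde O\big(H^6S^2|\mc A|/\epsilon^3\big)
\]
episodes.
\end{proof}

\end{document}
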